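# Tight Bounds on the Approximation Regret of Gini-Smooth Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combinatorial multi-armed bandit problem with submodular Gini-smooth rewards, in which an agent picks $K$ out of $L$ arms on each of $T$ rounds. Merlis and Mannor (2019) proved a regret bound of $\tilde O(\sqrt{LT})$ for this problem and showed that it is tight against the exact optimum. An efficient agent, however, competes with a $1-1/e$ fraction of the optimum, and their lower bound does not apply to this benchmark. We determine how far the upper bound can be improved there. For general rewards whose optimum is of order one, an unrestricted agent has regret $\tilde O(L)$. We prove that an agent limited to $Q$ evaluations of the reward function has regret $\Omega(\sqrt{LT})$, until the regret reaches $\tilde\Omega(L\min\{K/\log Q,\,L/K\})$. This is tight up to logarithmic factors. Probabilistic maximum coverage escapes this lower bound: its minimax regret per unit of item weight is $\Theta(\min\{T,L\})$, with no logarithmic factors, and a polynomial-time algorithm attains it. The algorithm of Merlis and Mannor, run with the greedy oracle, can miss this rate by a factor of order $K\log L$.

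## 1. Introduction

In a multi-armed bandit problem, an agent repeatedly picks one of $L$ arms and learns about it from a noisy outcome. In the combinatorial multi-armed bandit (CMAB) problem (Chen et al., 2013), the agent picks a batch of up to $K$ arms, observes each of them, and collects a possibly nonlinear function of their means. A standard example is probabilistic maximum coverage (PMC). There, every arm covers a random set of items, and the agent tries to cover items of large total weight.

Merlis and Mannor (2019) showed that the batch size need hardly affect the regret. They introduced Gini-weighted smoothness and proved that their algorithm, BC-UCB, has regret $\tilde O(\sqrt{LT})$ whenever the smoothness parameters are constant, as they are for PMC. They also gave a matching lower bound for PMC, and later for other rewards (Merlis and Mannor, 2020).

For efficient algorithms, these upper and lower bounds refer to different benchmarks. Coverage is NP-hard to approximate beyond $1-1/e$ (Feige, 1998), so an efficient agent is compared with this fraction of the optimum. The lower bounds compare the agent with the optimum itself. In their hard instances all batches have nearly the same value, and every agent beats the smaller benchmark. They therefore leave open whether the guarantee that can be obtained in polynomial time is tight.

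In this paper, we answer this question for general rewards and for PMC, and the two answers differ. For submodular Gini-smooth rewards, we prove a lower bound that ties the regret to the number of times the agent evaluates the reward function. With polynomially many evaluations, the $\sqrt{LT}$ rate is unavoidable up to a horizon of about $L\min\{K,L/K\}^2$. The batch size thus returns in any horizon-independent bound that is linear in $L$. The best bound that depends on neither $K$ nor $T$ is $\tilde\Theta(L^{3/2})$, although an agent with unlimited computation achieves $\tilde O(L)$.

For PMC with total item weight $\bar M$, we show that the minimax regret is $\Theta(\bar M\min\{T,L\})$ and that it is attained in polynomial time. In particular, the regret is bounded independently of the horizon, the batch size and the gaps. The reason is a second role for the Gini weight $p(1-p)$. Merlis and Mannor use it to bound the variance of an arm. We show that it also measures how much a concave relaxation of the coverage exceeds the $1-1/e$ benchmark, so each optimal arm pays for its own estimation error. Finally, we construct a PMC instance on which BC-UCB with the greedy oracle has regret $\Omega(\bar MKL\log L)$.

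## 2. Related Work

Approximation regret is the usual criterion for the CMAB problem (Chen et al., 2013; Wang and Chen, 2017). Liu et al. (2022) sharpened the logarithmic factors of Merlis and Mannor (2019) and extended their method to triggered arms. Perrault (2022) gave gap-dependent bounds for Thompson sampling, and Hu and Ghuge (2026) treated a broad class of monotone stochastic problems. The gap-free bounds in this line of work grow as $\sqrt T$. The lower bounds of Kong et al. (2021) and Tajdini et al. (2024) compare the agent with a greedy solution, which is a more demanding benchmark than a fixed fraction of the optimum.

It is known that regret stays bounded when an algorithm's ratio strictly exceeds that of the benchmark. The closest work to ours is that of Quinn and Aggarwal (2026), who use this systematically under adversarial full-bandit feedback. For monotone submodular rewards in $[0,1]$, they obtain a $(1-1/e)$-regret of $O(LK^3)$. Our Proposition 5 applies the same principle, and our lower bound shows that it cannot be beaten for general Gini-smooth rewards. The PMC bound needs a different argument, since no constant improvement over $1-1/e$ is available in polynomial time.

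Several of our tools are borrowed. We hide an optimal set from value queries as Nemhauser and Wolsey (1978) do, and use the change of measure of Auer et al. (2002). Our relaxation is the Poisson relaxation of Dughmi et al. (2011). Related relaxations give $\sqrt T$ regret in Si Salem et al. (2024) and Pasteris et al. (2024). Instances that admit a ratio above $1-1/e$ are familiar from the study of curvature (Sviridenko et al., 2017). Charging the inverse sampling probabilities of a comparator to its estimated regret follows Agarwal et al. (2014).

## 3. Preliminaries

We use the model of Merlis and Mannor (2019). There are $L\ge3$ arms and $M$ items with known weights $w_i\ge0$, and $\bar M=\sum_iw_i>0$. Unless stated otherwise, the action set $\mathcal A$ consists of all sets of at most $K$ arms. On round $t$, the agent plays $A_t\in\mathcal A$ and observes $X_{ij}(t)\in[0,1]$ for all $i\in[M]$ and $j\in A_t$. The matrices $X(t)$ are i.i.d. with unknown mean $p$, and the entries of one matrix may be arbitrarily dependent. The reward is $r(A;p)=\sum_iw_ir_i(A;p_i)$. An optimal action is denoted by $A^*$ and its reward by $r_{\max}$.

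Throughout, $\alpha=1-1/e$, the agent knows the horizon, and the regret is

$$R(T)=\alpha\, r_{\max}T-\sum_{t=1}^T\mathbb E\, r(A_t;p).$$

**Definition 1 (Merlis and Mannor, 2019).** Let $f(A;x)$ be continuous in $x\in[0,1]^L$, differentiable in the interior, and independent of $x_j$ for $j\notin A$. It is *monotonic Gini-smooth* with parameters $\gamma_\infty,\gamma_g$ if, for all $A$ and all interior $x$,

$$0\le\frac{\partial f}{\partial x_j}\le\gamma_\infty\quad\text{for every }j,\qquad \sum_jx_j(1-x_j)\Big(\frac{\partial f}{\partial x_j}\Big)^2\le\gamma_g^2 .$$

We study two classes of instances. In the *PMC problem*, $r_i(A;p_i)=1-\prod_{j\in A}(1-p_{ij})$. The *general class* $\mathcal G$ consists of the instances with $M=w_1=1$ in which:

- for every $x$, the map $A\mapsto r(A;x)$ is a monotone submodular function from $2^{[L]}$ to $[0,2]$ that vanishes at $\emptyset$;
- $r$ is monotonic Gini-smooth with $\gamma_\infty,\gamma_g\le1$;
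- $r_{\max}\ge1/2$.

The last condition rules out instances that are hard only because the whole optimum is as small as the noise. In $\mathcal G$, the agent accesses $r$ through *value queries*, as the greedy oracle does. A query returns $r(A;x)$ for a chosen $A\subseteq[L]$ and $x\in[0,1]^L$. A *$Q$-query agent* makes at most $Q$ queries in total and is otherwise unrestricted. Our bounds for such agents depend on

$$\kappa=\min\Big\{\frac K{\log Q},\ \frac L{K\log L}\Big\}.$$

Let $N_j(t)$ be the number of plays of arm $j$ in the first $t$ rounds. After at most $L$ initial rounds that sample every arm, BC-UCB passes to an oracle the indices

$$\min\Big\{1,\ \hat p_{ij}+\sqrt{\frac{6\hat V_{ij}\log t}{N_j(t-1)}}+\frac{9\log t}{N_j(t-1)}\Big\},$$

where $\hat p_{ij}$ and $\hat V_{ij}$ are the current empirical mean and variance. The greedy oracle builds a batch by adding, $K$ times, an arm of largest marginal gain. We use the following special case of the problem-independent bound for BC-UCB.

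**Lemma 2 (Merlis and Mannor, 2019).** Suppose that the oracle returns an $\alpha'$-approximate maximizer with probability at least $\beta'$. On $\mathcal G$, for $T\ge L$, BC-UCB satisfies $\alpha'\beta'r_{\max}T-\sum_t\mathbb E\,r(A_t;p)\le\tilde O(\sqrt{LT})$.

We also need randomized pipage or swap rounding. Let $P$ be the convex hull of $\{\mathbf 1_A:A\in\mathcal A\}$.

**Lemma 3 (Calinescu et al., 2011; Chekuri et al., 2010).** Let $\mathcal A$ be the family of independent sets of a matroid. A polynomial-time procedure maps each $x\in P$ to a random set $\mathrm{Round}(x)\in\mathcal A$ that contains every $j$ with probability $x_j$. For every monotone submodular $f$, it satisfies $\mathbb Ef(\mathrm{Round}(x))\ge\mathbb Ef(S_x)$, where $S_x$ contains each $j$ independently with probability $x_j$.

We write $y_+=\max\{y,0\}$. Logarithms are natural, and a tilde hides polylogarithmic factors in $L$ and $T$.

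## 4. Algorithm

For the PMC problem, let $\phi(s)=1-e^{-s}$ and define the relaxation

$$\Phi(x;q)=\sum_iw_i\,\phi\Big(\sum_jq_{ij}x_j\Big),$$

which is concave in $x$.

> **Algorithm 1: GD-LB (Gini-Discounted Log-Barrier)**
>
> Set $\eta=1/200$ and $\lambda=36\eta^{-5}\bar M/T$. Initialize $N_j=0$ and $S_{ij}=0$. For $t=1,\dots,T$:
>
> 1. Let $z_{ij}=1$ if $N_j\le1$, and $z_{ij}=\min\{1,S_{ij}/(N_j-1)\}$ otherwise.
> 2. Let $q_{ij}(t)=z_{ij}-\eta\, z_{ij}(1-z_{ij})$.
> 3. Find $x(t)\in P$ that maximizes $\Phi(x;q(t))+\lambda\sum_j\log x_j$ up to an additive error of $\lambda/10$.
> 4. Play $A_t=\mathrm{Round}(x(t))$.
> 5. For each $j\in A_t$, increment $N_j$, and add to each $S_{ij}$ a fresh Bernoulli variable with mean $X_{ij}(t)$.

The estimate $z_{ij}$ is the empirical mean with the first failure removed. This keeps one unlucky sample from disqualifying an almost sure arm. The index then subtracts a multiple of the Gini weight, so it is eventually pessimistic. Exploration comes from the logarithmic barrier, whose weight is of order $1/T$.

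**Theorem 4.** Consider a PMC problem in which $\mathcal A$ is the family of independent sets of a matroid and every arm belongs to some action. Algorithm 1 runs in polynomial time, and for every $T\ge1$,

$$R(T)\le C\,\bar M\min\{T,L\},$$

where $C$ is an absolute constant.

The proof gives $C=73\eta^{-5}$, which is very large and which we did not optimize. Proposition 10 shows that the rate is optimal. The factor $\alpha$ is optimal as well unless $\mathrm{NP}\subseteq\mathrm{BPP}$: the same guarantee for a larger constant factor, applied to deterministic instances, would beat the threshold of Feige (1998).

For general rewards, the following bound is a consequence of known offline guarantees. We state it because Theorem 9 matches it.

**Proposition 5.** There is an absolute constant $C$ such that, for all $T\ge L$ and $Q\ge(LT)^C$, BC-UCB with a suitable oracle is a $Q$-query agent with

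$$R(T)\le\tilde O\big(\min\{\sqrt{LT},\ L(1+\kappa)\}\big)$$

on $\mathcal G$. With unlimited queries, $R(T)\le\tilde O(L)$.

## 5. Proving the Regret Upper Bounds

We first show that the relaxation exceeds the benchmark by an amount governed by the Gini weights (see Appendix A for the proof).

**Lemma 6.** Fix $p\in[0,1]^L$ and a set $A$. Let $v_j=p_j(1-p_j)$ and $f=1-\prod_{j\in A}(1-p_j)$. Then

$$\phi\Big(\sum_{j\in A}(p_j-v_j/e)\Big)\ge\alpha f.\tag{1}$$

Moreover, there is $\theta\in[0,1]$, depending only on $p$ and $A$, such that for all $q\in[0,1]^L$,

$$\phi\Big(\sum_{j\in A}q_j\Big)\ge\alpha f+\theta\sum_{j\in A}\Big(\frac{v_j}8-(p_j-q_j)_+\Big).\tag{2}$$

An optimal arm can therefore be underestimated by $v_j/8$ on average at no cost. Larger errors persist only if the arm is rarely sampled. In that case, the barrier supplies a negative term (see Appendix B).

**Lemma 7.** For every round $t$ and every $A\in\mathcal A$,

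$$\Phi(\mathbf 1_A;q(t))-\Phi(x(t);q(t))\le2\lambda L-\frac\lambda2\sum_{j\in A}\frac1{x_j(t)}.$$

Furthermore, $x(t)$ can be computed in polynomial time.

It remains to control the index from both sides (see Appendix C). Let

$$H_j=\frac1T\sum_{t=1}^T\mathbb E\frac1{x_j(t)}\ \ge1.$$

**Lemma 8.** For every item $i$ and arm $j$,

$$\sum_{t=1}^T\mathbb E\big[x_j(t)\,(q_{ij}(t)-p_{ij})_+\big]\le1100\,\eta^{-2},\tag{3}$$

$$\sum_{t=1}^T\mathbb E\,(p_{ij}-q_{ij}(t))_+\le\frac{p_{ij}(1-p_{ij})}8\,T+18\,\eta^{-5}H_j.\tag{4}$$

**Proof of Theorem 4.** By Lemma 3, the expected reward of round $t$, given the past, is at least

$$\sum_iw_i\Big(1-\prod_j(1-p_{ij}x_j(t))\Big)\ge\Phi(x(t);p)\ge\Phi(x(t);q(t))-\sum_{i,j}w_ix_j(t)(q_{ij}(t)-p_{ij})_+ .$$

The last step holds because $\phi$ is increasing and 1-Lipschitz on $[0,\infty)$. Summing over $t$ and applying (3) and Lemma 7 gives

$$\sum_t\mathbb E\,r(A_t;p)\ge\sum_t\mathbb E\,\Phi(\mathbf 1_{A^*};q(t))+\frac{\lambda T}2\sum_{j\in A^*}H_j-2\lambda LT-1100\eta^{-2}\bar ML.$$

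Next, apply (2) to each item with $A=A^*$. The coefficients $\theta$ are deterministic and at most one, so (4) yields

$$\sum_t\mathbb E\,\Phi(\mathbf 1_{A^*};q(t))\ge\alpha r_{\max}T-18\eta^{-5}\bar M\sum_{j\in A^*}H_j .$$

Since $\lambda T/2=18\eta^{-5}\bar M$, the terms in $H_j$ cancel. Hence $R(T)\le(72\eta^{-5}+1100\eta^{-2})\bar ML\le73\eta^{-5}\bar ML$. The bound $R(T)\le\bar MT$ is trivial. ∎

**Proof of Proposition 5.** If the oracle has $\alpha'\beta'\ge\alpha+\delta$, then Lemma 2 and $r_{\max}\ge1/2$ give

$$R(T)\le\tilde O(\sqrt{LT})-\delta T/2\le\tilde O\big(\min\{\sqrt{LT},L/\delta\}\big).$$

We use the better of two oracles.

The first completes every set of $s$ arms greedily and keeps the best result (Nemhauser and Wolsey, 1978). It makes at most $L^{s+2}$ queries per round. By submodularity, some $s$ arms of an optimal batch carry at least an $s/K$ fraction of its value. The greedy completion collects at least an $\alpha$ fraction of the rest (Nemhauser et al., 1978). Thus we may take $\delta=s/(eK)$. The choice $s=\min\{K,\lfloor\log Q/(2\log L)\rfloor\}$ respects the budget and gives $1/\delta=\tilde O(1+K/\log Q)$. With unlimited queries we take $s=K$.

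The second is measured continuous greedy followed by rounding. With polynomially many queries, its expected ratio is $1-(1-K/L)^{L/K}$ up to an arbitrarily small inverse polynomial in $L$ (Feldman et al., 2011; see Filmus et al., 2024, Section 3.3). Since $(1-c)^{1/c}\le e^{-1-c/2}$, the best of polynomially many runs has $\delta=\Omega(K/L)$. ∎

## 6. Lower Bounds

We begin with general rewards. The following theorem shows that the $\sqrt{LT}$ rate of BC-UCB is necessary, up to logarithmic factors, on the whole range of horizons where Proposition 5 does not improve it.

**Theorem 9.** Let $L\le T\le\min\{Q,\,10^{-11}L\kappa^2\}$. For every $Q$-query agent, there is an instance in $\mathcal G$, with independent Bernoulli arms, on which

$$R(T)\ge2\cdot10^{-4}\sqrt{LT}.$$

For $Q\ge L^2$ and $\kappa$ above an absolute constant, the largest admissible horizon gives $R(T)=\Omega(L\kappa)$. This matches Proposition 5 in its dependence on $L$, $K$ and $Q$. For polynomial $Q$ and $K=\lfloor\sqrt L\rfloor$, the bound is $\Omega(L^{3/2}/\log L)$. Since $\kappa\le\sqrt L$ always holds, this is the worst batch size up to logarithmic factors.

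The instance has two parts. One is a hidden set that the agent cannot find, which removes its advantage over the benchmark. The other is a collection of small bandit problems. The two parts share the batch, so every sample taken in the second part lowers the reward of the first.

**Proof.** Set

$$k=\big\lfloor10^{-4}K\sqrt{L/T}\big\rfloor,\qquad m=K-2k,\qquad\rho=1-\frac1m,\qquad b=\frac{18}K,\qquad\epsilon=\pi b\sqrt k .$$

The assumptions on $T$ imply $L\ge2K$, $\epsilon\le1/4$, and

$$15\max\Big\{\log Q,\frac{K^2\log L}L\Big\}=\frac{15K}\kappa\le k\le10^{-4}K.\tag{5}$$

Split the arms into blocks $G_1,\dots,G_k$ of size $n=\lfloor L/(2k)\rfloor\ge L/(4k)$ and a remaining set $D$, so that $|D|\ge L/2$.

*Step 1: the hidden set.* For $B\subseteq D$ with $|B|=m+k=K-k$, define

$$u(a)=\rho^{\min\{a,k\}}\Big(1-\frac{(a-k)_+}m\Big),\qquad h_B(A)=\min\Big\{1-\frac1K,\ 1-\rho^{|A\cap(D\setminus B)|}\,u(|A\cap B|)\Big\}.$$

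Write $a=|A\cap B|$ and $a'=|A\cap(D\setminus B)|$. Before the truncation at $1-1/K$, a new arm of $D\setminus B$ adds $\rho^{a'}u(a)/m$, and a new arm of $B$ adds $\rho^{a'+\min\{a,k\}}/m$. Both gains are nonnegative and nonincreasing in $a$ and $a'$. Truncation preserves monotone submodularity, so $h_B$ is monotone and submodular. Also, $h_B(\emptyset)=0$ and $h_B(B)=1-1/K$.

*Step 2: the bandit problems.* Let $\sigma(y)$ equal $0$ for $y\le\frac12$, equal $1$ for $y\ge\frac12+\epsilon$, and equal $\sin^2\big(\frac\pi{2\epsilon}(y-\frac12)\big)$ in between. Then $\sigma$ is continuously differentiable, with $\sigma'=\frac\pi\epsilon\sqrt{\sigma(1-\sigma)}$. Define

$$g(A;x)=b\sum_{l=1}^k\Big(1-\prod_{j\in A\cap G_l}(1-\sigma(x_j))\Big),\qquad r_B(A;x)=h_B(A)+g(A;x).$$

The function $r_B$ is monotone and submodular in $A$, nondecreasing in $x$, and takes values in $[0,2]$. For each block,

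$$\sum_{j\in G_l}\Big(\frac{\partial g}{\partial x_j}\Big)^2\le\Big(\frac{\pi b}\epsilon\Big)^2\sum_{j\in A\cap G_l}\sigma(x_j)\prod_{j'\in(A\cap G_l)\setminus\{j\}}(1-\sigma(x_{j'}))\le\frac1k,$$

because the last sum is the probability of exactly one success in independent trials. Hence $\|\nabla_xr_B\|_2\le1$, which gives $\gamma_\infty,\gamma_g\le1$.

Draw $B$ uniformly, and independently draw a uniform arm $j_l$ from each block $G_l$. These $k$ arms have mean $\frac12+\epsilon$, and all others have mean $\frac12$. The batch $B\cup\{j_1,\dots,j_k\}$ is feasible, so

$$r_{\max}\ge1-1/K+kb,\tag{6}$$

and the instance belongs to $\mathcal G$. It suffices to bound the average of $R(T)$ over this draw.

*Step 3: the agent does not find $B$.* Let $h_0(A)=\min\{1-1/K,\,1-\rho^{|A\cap D|}\}$ and $r_0=h_0+g$. Bernoulli's inequality gives $u(a)\le\rho^a$, with equality for $a\le k$. Thus $h_B(A)=h_0(A)$ when $|A\cap B|\le k$. The same holds when $|A\cap D|\ge K\log K$, since both values are then $1-1/K$. For a fixed $A$ with $s=|A\cap D|<K\log K$, a union bound and (5) give

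$$\Pr\{|A\cap B|\ge k\}\le\binom sk\Big(\frac{2K}L\Big)^k\le\Big(\frac{2eK^2\log K}{kL}\Big)^k\le e^{-k}.$$

Run the agent on $r_0$ and on $r_B$ with the same feedback matrices and internal randomness. The run on $r_0$ queries or plays at most $Q+T\le2Q$ sets, all independent of $B$. With probability at least $1-2Qe^{-k}$, the functions $h_0$ and $h_B$ agree on all these sets, and then the two runs coincide. The expected reward under $r_B$ therefore exceeds that under $r_0$ by at most $4Qe^{-k}\le1/K$ per round. From now on, expectations refer to the run on $r_0$.

*Step 4: sampling the blocks is costly.* Since $K=(m-1)+(2k+1)$ and $\rho^{m-1}\ge1/e$,

$$\rho^K\ge\frac1e\Big(1-\frac{2k+1}m\Big)\ge\frac1e-\frac{2k}K\ge\frac13 .$$

If a feasible batch $A$ has $y$ arms outside $D$, then

$$h_0(A)\le1-\rho^{K-y}\le1-\rho^K\Big(1+\frac yK\Big)\le\alpha+\frac{2k}K-\frac b{54}\,y .$$

Moreover, $g(A;p)=b\sum_l\mathbf 1\{j_l\in A\}$. Since $k\ge15$, we also have

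$$\alpha\Big(1-\frac1K+kb\Big)-\alpha-\frac{2k}K-\frac1K\ge\frac{kb}2 .$$

Let $Z_l=\sum_{j\in G_l}N_j(T)$. Combining these facts with (6) and Step 3, the average regret is at least

$$b\sum_{l=1}^k\mathbb E\Big[\frac T2+\frac{Z_l}{54}-N_{j_l}(T)\Big]\ \ge\ b\sum_{l=1}^k\Big(\frac T2-\mathbb E\big[N_{j_l}(T)\,\mathbf 1\{Z_l\le54T\}\big]\Big),\tag{7}$$

where we used $N_{j_l}(T)\le T$.

*Step 5: few samples do not reveal $j_l$.* Fix $l$ and condition on the special arms of the other blocks. Halt the agent just before any round that would bring the number of samples from $G_l$ above $54T$, and let $N_j'$ be its final counts. Then $\sum_{j\in G_l}N_j'\le54T$ and $N_j(T)\mathbf 1\{Z_l\le54T\}\le N_j'\le T$.

Let $\mathbb E_j$ refer to the case $j_l=j$, and $\mathbb E_\circ$ to the case where every arm of $G_l$ has mean $\frac12$. The KL divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+\epsilon)$ is $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$. The chain rule and Pinsker's inequality give

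$$\mathbb E_jN_j'\le\mathbb E_\circ N_j'+T\sqrt{2\epsilon^2\,\mathbb E_\circ N_j'}.$$

Averaging over $j\in G_l$ and using Jensen's inequality,

$$\frac1n\sum_{j\in G_l}\mathbb E_jN_j'\le T\Big(\frac{54}n+\sqrt{\frac{108\,\epsilon^2T}n}\Big)\le T\Big(\frac{216k}L+1176\,\frac kK\sqrt{\frac TL}\Big)\le\frac T4 .$$

By (7), the average regret is at least $kbT/4=4.5\,kT/K\ge2\cdot10^{-4}\sqrt{LT}$. ∎

We now return to PMC and show that Theorem 4 is tight, even for agents with unlimited computation.

**Proposition 10.** Let $L\ge24K$. For all weights, every $T\ge1$ and every agent, there is a PMC instance with independent arms on which $R(T)\ge\frac1{100}\bar M\min\{T,L\}$.

**Proof.** Let $n=\lfloor L/K\rfloor\ge24$, $\mu=3/n\le1/8$ and $\delta=\min\{\frac1{10K},\frac1{8\mu T}\}$. Make each arm *good* independently with probability $\mu$. A good arm covers all items with probability $\delta$ and none otherwise. The other arms never cover anything.

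Fix $K$ disjoint groups of $n$ arms. Each group contains a good arm with probability at least $1-e^{-3}\ge0.95$. A batch of $s\le K$ good arms has reward $\bar M(1-(1-\delta)^s)\ge0.95\bar Ms\delta$. Hence $\alpha\,\mathbb E\,r_{\max}\ge0.95^2\alpha\bar MK\delta\ge\bar MK\delta/2$.

Call an arm *revealed* once it has covered the items. Given the history, an unrevealed arm is good with probability at most $\mu$. The expected number of arms ever revealed is thus at most $TK\mu\delta\le K/8$. It follows that $A_t$ contains at most $K\mu+K/8\le K/4$ good arms in expectation, and its expected reward is at most $\bar MK\delta/4$. The average regret is at least

$$\frac{\bar MK\delta T}4=\frac{\bar M}4\min\Big\{\frac T{10},\frac{Kn}{24}\Big\}.$$

The claim follows from $Kn\ge24L/25$. ∎

Finally, the rate of Theorem 4 cannot be obtained by a better analysis of BC-UCB with the greedy oracle.

**Proposition 11.** There is an absolute constant $C$ with the following property. If $L\ge CK^2$ and $CL\log L\le T\le K^2L\log L/6400$, then on some PMC instance with independent arms, BC-UCB with the greedy oracle has

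$$R(T)\ge\tfrac1{240}\,\bar M\sqrt{LT\log L},$$

however ties are broken. At the largest such horizon, $R(T)=\Omega(\bar MKL\log L)$.

The proof is in Appendix D. The optimal batch in this instance is deterministic, but optimism makes the greedy oracle prefer noisy arms whose joint value is just below the benchmark.

## 7. Summary

We determined how far batch-size independent regret bounds can be improved against the $1-1/e$ benchmark. For general submodular Gini-smooth rewards, a query-limited agent must follow the $\sqrt{LT}$ rate until its regret is of order $L\kappa$, and this is tight up to logarithmic factors. For PMC with $L\ge24K$, the minimax regret is $\Theta(\bar M\min\{T,L\})$ and is attained in polynomial time.

Several questions remain. Theorem 9 holds in the value-query model, and we do not have an analogue for explicitly given rewards under a complexity assumption. Algorithm 1 needs the horizon and has a large constant. It would also be interesting to know whether influence maximization admits a bound like that of Theorem 4.

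## Appendix A. Proof of Lemma 6

Let $s=\sum_{j\in A}p_j$ and $V=\sum_{j\in A}v_j\le s$. If $s=0$, both claims hold with $\theta=1$, so assume $s>0$.

The function $-\log(1-\alpha y)/y$ has a power series with positive coefficients, so it is convex on $[0,1]$. Its endpoint values are $\alpha$ and $1$. Hence

$$-\log(1-\alpha y)\le y\big(\alpha+(1-\alpha)y\big)=y-y(1-y)/e.$$

Summing over $y=p_j$ gives $\phi(s-V/e)\ge1-\prod_{j\in A}(1-\alpha p_j)$. Consider independent trials with success probabilities $p_j$, and keep each success independently with probability $\alpha$. The right side is the probability that some success is kept, which is at least $\alpha f$. This proves (1).

Let $\theta=\phi(s)/s\le1$. We claim that $\phi(s)-\alpha f\ge\theta V/8$. If $s\le3/2$, then (1) and concavity give

$$\phi(s)-\alpha f\ge\phi(s)-\phi(s-V/e)\ge\frac{e^{-s}V}e=\frac s{e(e^s-1)}\,\theta V\ge\frac{\theta V}8 .$$

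If $s>3/2$, then $\alpha\le\frac78\phi(s)$, and so $\phi(s)-\alpha f\ge\phi(s)/8\ge\theta V/8$.

Finally, let $d=\sum_{j\in A}(p_j-q_j)_+\in[0,s]$. Since $\phi$ is increasing and concave with $\phi(0)=0$,

$$\phi\Big(\sum_{j\in A}q_j\Big)\ge\phi(s-d)\ge\theta(s-d)\ge\alpha f+\theta\Big(\frac V8-d\Big).\qquad∎$$

## Appendix B. Proof of Lemma 7

Write $\Phi(\cdot)=\Phi(\cdot\,;q(t))$ and $x=x(t)$. Let $x^\circ$ be the exact maximizer in step 3 of the algorithm. Its coordinates are positive because every arm belongs to some action. Concavity and first-order optimality give, for all $y\in P$,

$$\Phi(y)-\Phi(x^\circ)\le\langle\nabla\Phi(x^\circ),y-x^\circ\rangle\le\lambda\sum_j\Big(1-\frac{y_j}{x_j^\circ}\Big).\tag{8}$$

Let $\xi_j=x_j/x_j^\circ$. The approximate optimality of $x$ means that

$$\Phi(x^\circ)-\Phi(x)\le\frac\lambda{10}+\lambda\sum_j\log\xi_j.\tag{9}$$

Adding (8) with $y=x$ to (9) gives $\sum_j(\xi_j-1-\log\xi_j)\le1/10$. Every summand is nonnegative, so $\xi_j\in[1/2,2]$ for all $j$. The right side of (9) is therefore at most $\lambda L$. Adding (8) with $y=\mathbf 1_A$ and using $1/x_j^\circ\ge1/(2x_j)$ proves the inequality.

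Taking $y=\mathbf 1_{\{j\}}$ in (8) shows that $1/x_j^\circ\le L+\bar M/\lambda\le L+T$. In particular, $H_j$ is finite. It also suffices to optimize over the part of $P$ where every coordinate is at least $1/(2(L+T))$. There, the objective divided by $\lambda$ is concave with a polynomially bounded gradient. Matroid polytopes admit efficient separation, so the ellipsoid method finds $x(t)$ in polynomial time. ∎

## Appendix C. Proof of Lemma 8

Fix $i$ and $j$, and write $p=p_{ij}$ and $v=p(1-p)$. The action $A_t$ is chosen independently of $X(t)$. Hence the bits added to $S_{ij}$, extended by fresh draws after the horizon, form an i.i.d. Bernoulli$(p)$ sequence. Let $S_n$ be the sum of its first $n$ terms, $D_n=S_n-np$, and $z_n$ the estimate after $n$ samples.

Then $q_{ij}(t)=\psi(z_{N_j(t-1)})$ with $\psi(y)=y-\eta y(1-y)$. Since $0\le\psi'\le2$ and $\psi(p)=p-\eta v$,

$$\psi(y)-p\le2(y-p)_+-\eta v,\qquad p-\psi(y)\le\eta v+2(p-y)_+.\tag{10}$$

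If $v=0$, the index is never below $p$ and equals $p$ after two samples, so both claims hold. Assume $v>0$.

**Proof of (3).** Given the past, $j\in A_t$ with probability $x_j(t)$, and each play increments $N_j$. The left side of (3) is thus at most $\sum_{n\ge0}\mathbb E(\psi(z_n)-p)_+$. The terms $n=0,1$ contribute at most $2$. For $n\ge2$,

$$z_n-p=\min\Big\{1-p,\frac{D_n+p}{n-1}\Big\}\le\frac{2|D_n|}n+2\min\Big\{v,\frac1n\Big\},$$

where we used $\min\{p,1-p\}\le2v$. Let $n_1=\lceil8/(\eta v)\rceil$, so that $vn_1\le9/\eta$. By (10) and $\mathbb E|D_n|\le\sqrt{nv}$, the terms $2\le n\le n_1$ contribute at most

$$\sum_{n=2}^{n_1}\big(4\sqrt{v/n}+4v\big)\le8\sqrt{vn_1}+4vn_1\le60/\eta.$$

For $n>n_1$, we have $4/n\le\eta v/2$ and $\mathbb ED_n^4\le3n^2v^2+nv\le4n^2v^2$. The inequality $(y-a)_+\le y^4/a^3$, valid for $a>0$, gives

$$\mathbb E(\psi(z_n)-p)_+\le\mathbb E\Big(\frac{4|D_n|}n-\frac{\eta v}2\Big)_+\le\frac{2^{13}}{\eta^3vn^2}.$$

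These terms sum to at most $2^{13}/(\eta^3vn_1)\le1024/\eta^2$. The total is at most $1100/\eta^2$.

**Proof of (4).** Let $m=1/(\eta^2v)$ and define

$$U=\sup_{n\ge0}(p-z_n)_+,\qquad U'=\sup_{n\ge m}(p-z_n)_+ .$$

The sequence $D_n/n$ is a reverse martingale and $z_n\ge S_n/n$. Doob's $L^2$ inequality gives $\mathbb EU'\le2\sqrt{v/m}=2\eta v$.

We next show that $\Pr\{U>y\}\le4v^2/y^2$ for all $y>0$. If $p\le1/2$, this follows from $U\le p\le2v$. If $p>1/2$, let $F_n=n-S_n$. We have $z_0=z_1=1$, and for $n\ge2$,

$$(p-z_n)_+^2\le(1-z_n)^2=\Big(\frac{(F_n-1)_+}{n-1}\Big)^2\le\frac{F_n(F_n-1)}{n(n-1)} .$$

The right side is the fraction of pairs of samples in which both fail. As a U-statistic, it is a nonnegative reverse martingale, and its mean is $(1-p)^2\le4v^2$. Doob's maximal inequality proves the tail bound. Consequently, for every event $E$,

$$\mathbb E[U\mathbf 1_E]\le\int_0^\infty\min\{\Pr(E),4v^2/y^2\}\,dy=4v\sqrt{\Pr(E)}.$$

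Writing $\pi_t=\Pr\{N_j(t-1)<m\}$, we conclude that

$$\mathbb E(p-z_{N_j(t-1)})_+\le2\eta v+4v\sqrt{\pi_t}.\tag{11}$$

To bound $\pi_t$, let $\Lambda_t=\sum_{s\le t}x_j(s)$. The process $\exp(\alpha\Lambda_t-N_j(t))$ is a supermartingale, so

$$\Pr\{N_j(t)<m,\ \Lambda_t\ge4m\}\le e^{-(4\alpha-1)m}\le e^{-m}.$$

By Cauchy–Schwarz, $1/\Lambda_t\le t^{-2}\sum_{s\le t}1/x_j(s)$. Markov's inequality then gives $\Pr\{\Lambda_t<4m\}\le4mTH_j/t^2$. Since $e^{-m/2}\le\eta$, every round with $t-1\ge\eta T$ satisfies

$$\sqrt{\pi_t}\le\eta+\frac2\eta\sqrt{\frac{mH_j}T}.$$

There are at most $\eta T+1$ other rounds, and on them we use $\pi_t\le1$. Summing (11),

$$\sum_{t=1}^T\mathbb E(p-z_{N_j(t-1)})_+\le10\eta vT+1+\frac{8\sqrt{vTH_j}}{\eta^2}\le12\eta vT+\frac{9H_j}{\eta^5}.$$

The last step uses the AM–GM inequality and $H_j\ge1$. By (10), the left side of (4) is at most $25\eta vT+18\eta^{-5}H_j$, and $25\eta=1/8$. ∎

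## Appendix D. Proof of Proposition 11

Let $\epsilon=\frac1{20}\sqrt{L\log L/T}$. The assumptions give $4/K\le\epsilon\le1/(20\sqrt C)$. For large $C$, we therefore have $\epsilon\le1/40$, $K\ge160$, $L\ge8K$ and $\log T\le3\log L$.

Take $M=K$ items of unit weight. For $i\le K$, the *sure* arm $i$ always covers item $i$ and nothing else, so $r_{\max}=\bar M$. The other arms are *diffuse*. Each of them independently covers all items with probability $p=(1-\epsilon)/K$, and none otherwise. Since $\epsilon\ge4/K$,

$$(1-p)^K\ge\exp\Big(-\frac{(1-\epsilon)K}{K-1}\Big)\ge e^{-1+\epsilon/2}\ge\frac1e+\frac\epsilon6 .$$

A batch of $K$ diffuse arms thus has regret at least $\bar M\epsilon/6$, and any batch has regret at least $-\bar M/e$. Let $W$ count the rounds that are among the first $L$ or that use a sure arm. Then

$$R(T)\ge\bar M\big(\epsilon T/6-\mathbb EW\big).\tag{12}$$

*Many diffuse arms have a large index.* Fix $t>L$. Let $\hat p_n$ and $\hat V_n$ be the empirical mean and variance of the first $n$ samples of a diffuse arm. The empirical Bernstein inequality (Audibert et al., 2009) states that $|\hat p_n-p|\le\sqrt{2\hat V_ny/n}+3y/n$ with probability at least $1-3e^{-y}$. Call the arm *typical* if, for all $n\le t$,

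$$|\hat p_n-p|\le c_n:=\sqrt{\frac{4\hat V_n\log t}n}+\frac{6\log t}n .$$

Taking $y=2\log t$ shows that an arm is atypical with probability at most $3/t$. Call the round *regular* if at most $L/4$ arms are atypical. By Markov's inequality, this fails with probability at most $12/t$.

At most $L/2$ arms have more than $2KT/L$ samples. On a regular round, there are thus at least $L/4-K\ge K$ typical diffuse arms with $n\le2KT/L$ samples. For such an arm, either $c_n\ge p/2$, or $\hat p_n\in[p/2,3p/2]$ and hence $\hat V_n\ge p/4$. Since $p\ge1/(2K)$, in both cases

$$c_n\ge\min\Big\{\frac p2,\sqrt{\frac{p\log L}n}\Big\}\ge\frac{10\epsilon}K .$$

The bonus of BC-UCB is at least $1.2c_n$, so the index of this arm is at least $\min\{1,p+c_n/5\}\ge(1+\epsilon)/K$.

*Diffuse arms rarely have index one.* Since $\hat V_n\le1/4$, an index of one requires $n\le40\log T$ or $\hat p_n\ge1/2$. By Hoeffding's inequality, the latter has probability at most $e^{-n/8}$. An arm is played at most once with each value of $n$. The expected number of rounds that play a diffuse arm of index one is therefore at most $L(40\log T+8)$.

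*Sure arms are rarely chosen.* Consider a regular round $t>L$ that plays a sure arm and no diffuse arm of index one. Let $j$ be the first sure arm that the oracle adds. At that point, all items have the same probability $y>0$ of being uncovered under the indices. Some unselected diffuse arm has marginal gain at least $y(1+\epsilon)$, while the gain of $j$ is at most $y(1+9K\log T/N_j(t-1))$. Hence $N_j(t-1)\le9K\log T/\epsilon$. Each such round increments $N_j$, so there are at most $9K^2\log T/\epsilon$ of them.

Adding the four contributions and using $\epsilon T=L\log L/(400\epsilon)$,

$$\mathbb EW\le L+12\log T+L(40\log T+8)+\frac{9K^2\log T}\epsilon=O\Big(\epsilon+\frac{K^2}L\Big)\cdot\epsilon T .$$

For large $C$, this is at most $\epsilon T/12$. Then (12) gives $R(T)\ge\bar M\epsilon T/12=\bar M\sqrt{LT\log L}/240$. ∎
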